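# Online Constraint Tightening in Stochastic Model Predictive Control: Exact Feasibility and an Efficient Limit Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic model predictive control often enforces a chance constraint by tightening the constraints of a nominal controller. Capone, Brüdigam and Hirche learn the tightening from one closed-loop trajectory and show that it is eventually feasible up to a small margin. We remove the margin and determine the price of exact feasibility. We keep their drift and minorization condition, but the Lyapunov function and all constants are unknown. If the satisfaction probability is continuous and strictly feasible on a compact parameter set, then $T$ steps yield a parameter that is exactly feasible except with probability $\exp(-T^{1-o(1)})$. It is asymptotically optimal for all but countably many risk levels. Suppose further that the parameter set is a polytope and the satisfaction probability has Hölder smoothness above two. Then, for almost every weight vector and binding risk level, a refined parameter is exactly feasible with any prescribed asymptotic confidence, and its weighted tightening is within $O_P(T^{-1/2})$ of the global optimum. This holds in every dimension and without convexity. For analytic satisfaction probabilities it holds for every weight vector and all but finitely many binding risk levels. When the asymptotic variance of the violation indicator has a positive limit at the optimal set, the scaled excess has a Gaussian limit. No method that keeps its confidence under small perturbations of the closed loop, and changes its parameter $o(T)$ times, can improve on this limit.

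**Index Terms:** chance constraints, data-driven control, Markov chains, model predictive control, statistical efficiency.

## I. Introduction

Many control tasks tolerate occasional constraint violations, and stochastic model predictive control (MPC) uses this tolerance to reduce cost [2]. An inexpensive implementation runs a nominal MPC law with tightened constraints [3]. Too little tightening breaks the chance constraint, and too much wastes performance. When the plant and the disturbance law are unknown, the right amount must be learned during operation.

Several schemes adapt the tightening to observed violations and control the resulting violation frequency for linear plants [4], [5]. Capone, Brüdigam and Hirche [1] treat a general stable closed loop. They seek a vector $\gamma$ that minimizes a weighted sum $a^\top\gamma$ subject to $H(\gamma)\ge1-\delta$, where $H$ is the stationary probability of constraint satisfaction. Their Theorem 1 states that Gaussian process binary regression, run for long enough, achieves $H(\gamma)\ge1-\delta-\rho_1$ with probability $1-\rho_2$, for any $\rho_1,\rho_2>0$. It gives no rate, and its waiting times involve the Lyapunov function and the mixing constants. Optimality is discussed only in a remark, under an additional convexity condition.

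Related fields supply parts of a sharper answer. Constrained kernel bandit methods [6], [7] have global finite-sample guarantees. They assume conditionally centered noise, and their bounds contain an information gain that grows with the sample size at a dimension-dependent rate. The maximum of a regression function can be estimated at rate $T^{-1/2}$ if the noise is independent and the maximizer is unique, interior and nondegenerate [8], [9]. Derivative-free sequential quadratic programming has a local limit theory for deterministic constraints [10], [11]. Lam and Qian [12] obtain feasibility with a univariate Gaussian margin. They use independent samples that can be evaluated at every decision, and their optimality is relative to a chosen path of solutions.

In the present problem, each step reveals one dependent bit about one parameter. The optimum is global, and it may be degenerate, non-unique, or on the boundary of the parameter set. We know of no earlier limit law or matching lower bound in this setting.

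### A. Contribution and Structure

We replace the learning algorithm of [1] and prove the following.

1. Under weaker assumptions than those of [1], the margin $\rho_1$ can be zero and the failure probability $\exp(-T^{1-o(1)})$. The weighted tightening converges to its global optimum for all but countably many $\delta$ (Theorem 1).
2. For smooth $H$ on a polytope and a regular pair $(a,\delta)$, exact feasibility with a prescribed asymptotic confidence costs $O_P(T^{-1/2})$. We identify the limit law when the asymptotic variance has a limit at the optimal set (Theorem 2). Regularity is generic for every fixed plant (Lemma 2).
3. If that variance is positive, the limit is optimal among locally reliable methods with $o(T)$ parameter changes. The order $T^{-1/2}$ is optimal however often the parameter changes (Theorem 3).

Repeated local polynomial fitting is taken from [9], and the Gaussian margin from [12]. Our genericity lemma is in the spirit of [13]. The lower bound follows the classical efficiency argument for Markov chains [14]. The main new step is a penalized refinement that, using $o(T)$ steps, reaches a point within $o(T^{-1/2})$ of the optimal trade-off between tightening and risk. Like Lepski's method [15], it adapts to unknown smoothness by comparing changes with the noise level.

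Sections II and III give the setting, Section IV the estimators, and Section V the algorithm and the theorems. Section VI works out an example, and Section VII concludes. All proofs are in the Appendix.

### B. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, and $\mathcal N(b,s^2)$ for the normal law with mean $b$ and variance $s^2$. For a kernel $P$ and a measure $\pi$, $PF$ and $\pi F$ denote integrals of $F$. The symbols $O_P$ and $o_P$ denote orders in probability. Positive constants $c,C$ may change from line to line and never depend on $T$. The class $C^r$ consists of functions whose derivatives of order $\lceil r\rceil-1$ are Hölder with exponent $r-\lceil r\rceil+1$.

## II. Problem Setup

The plant is
$$x_{t+1}=f(x_t,u_t,w_t),\tag{1}$$
with states in a Borel set $\mathcal X\subseteq\mathbb R^{d_x}$, a fixed initial state, and independent, identically distributed disturbances. Both $f$ and the disturbance law are unknown. Given a constraint function $h$ and a risk level $\delta\in(0,1)$, put
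$$y(x)=\mathbb I\{h(x)\le0\},\qquad y_t=y(x_t),\qquad p=1-\delta .$$
The chance constraint requires the long-run average of $\mathbb E y_t$ to be at least $p$. We learn from a single trajectory of length $T$, without resets.

## III. Control Strategy and Closed-Loop Behavior

### A. Model predictive control law

Let $u^{\rm MPC}(x,\gamma)$ be the control law of [1]. It is the first input of a nominal finite-horizon problem whose predicted states obey $h(x_{\tau|t})\le-g_\tau$, with slack variables as a backup. The vector $\gamma\in\Gamma\subset\mathbb R^d$ parametrizes the offsets $g_\tau$. We use only the joint measurability of this law. Let $P_\gamma$ be the transition kernel of (1) under $u^{\rm MPC}(\cdot,\gamma)$. We call the family $(P_\gamma)_{\gamma\in\Gamma}$ the closed loop.

### B. Closed-loop dynamics for fixed constraints

**Assumption 1.** There are a compact set $\mathcal C$, a measurable $V:\mathcal X\to[1,\infty)$, a probability measure $\nu$, and positive constants $\beta,\tilde\beta,K$ and $\mu<1$ such that, for all $\gamma\in\Gamma$:

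- $P_\gamma(x,\cdot)\ge\tilde\beta\nu$ for $x\in\mathcal C$;
- $P_\gamma V\le\mu V$ outside $\mathcal C$, and $P_\gamma V\le K$ on $\mathcal C$;
- $\tilde\beta\nu(\mathcal C)\ge\beta$.

This is Assumption 1 of [1], except that none of these objects needs to be known.

**Lemma 1** ([16, Theorem 1.1]). *Under Assumption 1, each $P_\gamma$ has a unique stationary law $\pi_\gamma$, and $\pi_\gamma V<\infty$. There are $\vartheta<\infty$ and $\varphi<1$, depending only on $\beta,\tilde\beta,K,\mu$, such that $|P_\gamma^tF(x)-\pi_\gamma F|\le\vartheta V(x)\varphi^t$ whenever $|F|\le V$.*

Define the satisfaction probability and the asymptotic variance by
$$H(\gamma)=\pi_\gamma y,\qquad \sigma^2(\gamma)=\sum_{i\in\mathbb Z}\operatorname{Cov}_{\pi_\gamma}(y_0,y_{|i|}).$$
A parameter satisfies the chance constraint exactly when $H(\gamma)\ge p$. For weights $a\in\mathbb R^d$, the least tightening at level $q$ is
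$$v(q)=\min\{a^\top\gamma:\ \gamma\in\Gamma,\ H(\gamma)\ge q\}.\tag{2}$$
Let $v^*=v(p)$, let $S$ be the set of minimizers at level $p$, and let $D(\gamma)$ be the distance from $\gamma$ to $S$.

**Assumption 2.** $\Gamma$ is compact, $H$ is continuous, and $\max_\Gamma H>p$.

This follows from Assumptions 2 and 3 of [1]. The next assumption is not needed for Theorem 1.

**Assumption 3.** $\Gamma$ is a polytope with nonempty interior, and $H\in C^r(\Gamma)$ for some unknown $r\ge2$.

A lower-dimensional polytope is treated within its affine hull. The experiments of [1] use a segment, a squared-exponential kernel and an error-function link. In that model $H$ is real analytic, so Assumption 3 holds for every $r$.

**Definition 1.** Let $\Gamma$ be a polytope and $p<\max_\Gamma H$. The design $(a,\delta)$ is *binding* if $v^*>\min_\Gamma a^\top\gamma$. It is *$k$-regular*, for $k\ge1$, if:

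- (R1) $v$ is differentiable at $p$, with derivative denoted by $\lambda$;
- (R2) $v^*$ is not the value of $a^\top\gamma$ at a vertex of $\Gamma$;
- (R3) for some $c>0$, every $\gamma\in\Gamma$ with $H(\gamma)\ge p$ satisfies $a^\top\gamma-v^*\ge cD(\gamma)^k$.

For any given plant, these conditions exclude few binding designs.

**Lemma 2.** *Let $\Gamma$ be a polytope.*

*(i) If $H$ is continuous, then Lebesgue-almost every binding design is 2-regular and has a unique minimizer.*

*(ii) If $H$ is real analytic on a neighborhood of $\Gamma$, then for every $a$, all but finitely many binding designs $(a,\delta)$ are $k$-regular for some $k$.*

## IV. Learning Probability of Constraint Satisfaction

Suppose $\gamma$ is held fixed for $M$ steps from a state $x$. Index the observations as $y_0,\dots,y_{M-1}$, and let $\bar y$ be their mean. No observations are discarded. The constants in the next two lemmas depend only on those of Assumption 1, and on $z$ in Lemma 4.

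**Lemma 3.** *Under Assumption 1, $\Pr(|\bar y-H(\gamma)|>s)\le CV(x)\exp(-cMs^2)$ for all $s>0$.*

Inequalities of this kind are known [17]. We include a short proof that gives the uniformity in $\gamma$ and the dependence on $x$.

With $\ell=\lceil M^{1/6}\rceil$ and $M\ge3$, estimate the variance by
$$\hat\sigma^2=\max\Big\{0,\ \sum_{|i|\le\ell}\Big(\frac1{M-\ell}\sum_{t<M-\ell}y_ty_{t+|i|}-\bar y^2\Big)\Big\}.\tag{3}$$
The Lévy distance between distribution functions $F_1,F_2$ is the infimum of all $s>0$ with $F_1(\cdot-s)-s\le F_2\le F_1(\cdot+s)+s$.

**Lemma 4.** *Let Assumption 1 hold and $z\in\mathbb R$. The Lévy distance between the law of $\sqrt M(H(\gamma)-\bar y)+z\hat\sigma$ and $\mathcal N(z\sigma(\gamma),\sigma^2(\gamma))$ is at most $CV(x)M^{-1/12}$.*

We use the following schedule, which depends only on $T$:
$$m=\lceil(\log T)^{1/4}\rceil,\quad \Lambda=\exp(m^3),\quad \varepsilon=\frac{\Lambda}{\sqrt T},\quad b_j=2^{-j}\exp(-m^2),\quad \eta_j=\frac{\Lambda\varepsilon}{b_j}.$$
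Note that $\Lambda=T^{o(1)}$. Let $J$ be the first index with $b_J\le T^{-1/4}$. To *probe* a parameter means to hold it for $\lfloor T/\Lambda\rfloor$ steps and record the mean of the observations.

When $\Gamma$ is a polytope, fix a $d$-dimensional simplex in it. Let $\Xi$ be the set of points of the simplex whose barycentric coordinates are multiples of $1/m$. Values on $\Xi$ determine a unique polynomial of total degree at most $m$. Given a center $\gamma_j\in\Gamma$, we probe every point of $(1-b_j)\gamma_j+b_j\Xi\subset\Gamma$. The *local model* $Q_j$ is the polynomial of total degree at most $m$ that interpolates the recorded means.

## V. Online Update of Constraint Parameters

Fix $\rho\in(0,1)$ and put $z=\Phi^{-1}(1-\rho)$. Ties between minimizers are broken lexicographically.

**Algorithm 1.**

*Stage 1 (search).* Choose at most $\sqrt\Lambda$ points of $\Gamma$ with covering radius $O(\Lambda^{-1/(2d)})$, and probe each. Accept those with mean at least $p+1/\Lambda$. Let $\gamma_0$ minimize $a^\top\gamma$ over the accepted points, or be arbitrary if there are none. If $\Gamma$ is not a polytope, return $\gamma_0$.

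*Stage 2 (refinement).* For $j=0,\dots,J$, build $Q_j$ and set
$$\gamma_{j+1}\in\arg\min\big\{a^\top\gamma+\eta_j\|\gamma-\gamma_j\|:\ \gamma\in\Gamma,\ \|\gamma-\gamma_j\|\le b_j,\ Q_j(\gamma)\ge p\big\}.\tag{4}$$
If (4) is infeasible, set $\gamma_{j+1}=\gamma_j$. Put $\hat\gamma=\gamma_{J+1}$.

*Stage 3 (calibration).* Probe $\hat\gamma$. If the mean is below $p-1/\Lambda$, hold $\gamma_0$ until time $T$ and return it. Otherwise hold $\hat\gamma$ for the remaining $M$ steps and compute $\bar y$ and $\hat\sigma$. Minimize $a^\top\gamma$ over $\gamma\in\Gamma$ subject to
$$\|\gamma-\hat\gamma\|\le\Lambda^2\varepsilon,\qquad \bar y+\nabla Q_J(\hat\gamma)^\top(\gamma-\hat\gamma)\ge p+\frac{z\hat\sigma+1/m}{\sqrt M}.\tag{5}$$
Return the minimizer if it exists and has a smaller value of $a^\top\gamma$ than $\gamma_0$. Otherwise return $\gamma_0$.

Denote the returned parameter by $\gamma^{\rm out}$. We take $T$ large enough for the schedule to fit. Since $|\Xi|\le(m+1)^d$ and $J=O(m^4)$, there are eventually at most $2\sqrt\Lambda$ probes. Hence $M/T\to1$.

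The first theorem strengthens [1, Theorem 1] under weaker assumptions.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For all large $T$, with probability at least*
$$1-C\sqrt\Lambda\exp(-cT/\Lambda^3)=1-\exp(-T^{1-o(1)}),$$
*Stage 1 yields*
$$H(\gamma_0)\ge1-\delta+\frac1{2\Lambda},\qquad v^*\le a^\top\gamma_0\le\lim_{q\downarrow p}v(q)+o(1),$$
*where the $o(1)$ term is deterministic. For each $a$, the limit equals $v^*$ for all but countably many $\delta$.*

Our main result concerns the final output.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(i) For every design, $a^\top\gamma^{\rm out}\le a^\top\gamma_0$ and*
$$\limsup_{T\to\infty}\Pr\big(H(\gamma^{\rm out})<1-\delta\big)\le\rho.\tag{6}$$
*This is uniform over closed loops that share the constants of Assumption 1, upper bounds on $V(x_0)$ and $\|H\|_{C^r}$, and a positive lower bound on $\max H-p$. Moreover, the fraction of violations during the $T$ learning steps is at most $\delta+o_P(1)$.*

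*(ii) If the design is $k$-regular with $k<r$, then $\lambda>0$ and*
$$\sqrt T\,(a^\top\gamma^{\rm out}-v^*)=\lambda\sqrt T\,(H(\gamma^{\rm out})-p)+o_P(1)=O_P(1).\tag{7}$$
*If in addition $\sigma(\gamma)\to\sigma_*$ as $D(\gamma)\to0$, then*
$$\sqrt T\,(a^\top\gamma^{\rm out}-v^*)\ \Longrightarrow\ \mathcal N\big(z\lambda\sigma_*,\ \lambda^2\sigma_*^2\big).\tag{8}$$

Combining Theorem 2 with Lemma 2 gives the following.

**Corollary 1.** *Let Assumptions 1–3 hold. If $r>2$, then (7) holds for almost every binding design, and so does (8) if $\sigma$ is continuous. If $H$ is real analytic near $\Gamma$, then (7) holds for every $a$ and all but finitely many binding $\delta$.*

For the lower bound, a *method* chooses the parameter $\gamma(t)$ applied at time $t$ from $x_0,\dots,x_t$, possibly at random. It returns a parameter $\gamma^{\rm out}$ after $T$ steps.

**Definition 2.** Consider sequences of closed loops $P^{(T)}$, with satisfaction probabilities $H^{(T)}$, such that the densities $dP^{(T)}_\gamma(x,\cdot)/dP_\gamma(x,\cdot)$ tend to 1 uniformly and $\|H^{(T)}-H\|_{C^r}\to0$. A method is *locally reliable* if, along every such sequence,
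$$\limsup_{T\to\infty}{\Pr}^{(T)}\big(H^{(T)}(\gamma^{\rm out})<p\big)\le\rho .$$

Such loops eventually satisfy Assumption 1 with common constants. Algorithm 1 is therefore locally reliable by Theorem 2(i). It changes its parameter only $T^{o(1)}$ times.

**Theorem 3.** *Let Assumptions 1–3 hold, let the design be $k$-regular for some $k$, and suppose $\sigma_*:=\liminf_{D(\gamma)\to0}\sigma(\gamma)>0$. Every locally reliable method with $o(T)$ expected parameter changes satisfies, on the unperturbed loop,*
$$\limsup_{T\to\infty}\Pr\Big(\sqrt T\,(a^\top\gamma^{\rm out}-v^*)\le\lambda\sigma_*\omega\Big)\le\Phi(\omega-z)\qquad\text{for all }\omega\ge0.\tag{9}$$
*If $P_\gamma(x,\cdot)$ does not depend on $x$, the restriction on parameter changes can be dropped. For general loops and unrestricted methods, (9) holds with $\sigma_*$ replaced by some $\sigma_0>0$ that does not depend on the method.*

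The limit (8) attains equality in (9) for all $\omega\ge0$ simultaneously.

### A. Discussion

The limit (8) is the error one would incur by knowing an optimal parameter in advance and spending all $T$ steps on estimating $H$ there. To first order, the global search is free.

The penalty in (4) makes this possible. Stage 3 can repair an error in the level of $H$, but not a poor position along the constraint surface. That position is found accurately at a radius near $T^{-1/(2r)}$, which is unknown. The penalty prevents the later, noisier models from undoing this progress.

The results have limits. Theorem 2(ii) is asymptotic for a fixed plant and design, whereas the bounds of [6], [7] are finite-sample and uniform. The horizon needed to approach (8) depends on the dimension and may be very large. Problem (4) is nonconvex and is assumed to be solved globally. As in [1], the objective is the weighted tightening rather than the control cost.

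Finally, Theorem 3 perturbs closed-loop kernels. If $u^{\rm MPC}(x,\cdot)$ is injective for each $x$, then $\gamma$ can be recovered from $(x,u)$, so every such perturbation comes from a plant (1) under the same controller. Otherwise, a method that exploits further structure of the plant need not be locally reliable, and the bound need not apply to it.

## VI. Analytical Example

Let $x_{t+1}=u_t+w_t\in\mathbb R^d$ with standard Gaussian noise, $h(x)=x$, $\Gamma=[0,\bar\gamma]^d$ and $a=(1,\dots,1)^\top$. An MPC law that minimizes $\|x_{1|t}\|^2$ subject to $x_{1|t}\le-\gamma$ applies $u=-\gamma$. Assumption 1 holds with $V=1+\|x\|^2$, and $H(\gamma)=\prod_i\Phi(\gamma^i)$, where $\gamma^i$ are the coordinates of $\gamma$.

Suppose $g=\Phi^{-1}(p^{1/d})\in(0,\bar\gamma)$. Since $\log\Phi$ is strongly concave on $[0,\bar\gamma]$, every feasible $\gamma$ satisfies
$$0\le\frac{\Phi'(g)}{\Phi(g)}\sum_i(\gamma^i-g)-c\sum_i(\gamma^i-g)^2 .$$
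Thus $v^*=dg$, and the design is 2-regular unless $dg$ is a multiple of $\bar\gamma$. Here $\sigma_*^2=\delta(1-\delta)$. For $\delta=0.1$ and $\rho=0.05$, Theorem 2 shows that the unused risk $H(\gamma^{\rm out})-0.9$ is asymptotically normal, with mean about $0.49/\sqrt T$ and standard deviation $0.3/\sqrt T$, for every $d$. The loop is memoryless and the control law is injective. Theorem 3 therefore applies without any switching restriction, and its perturbations are plants of the form (1).

## VII. Conclusion

For a uniformly stable closed loop with a continuous, strictly feasible satisfaction probability, exactly feasible tightening parameters can be learned without knowledge of the mixing constants. For sufficiently smooth loops and regular designs, the price of exact feasibility is of order $T^{-1/2}$. Under the variance condition, its limit law depends only on the confidence level, the sensitivity $\lambda$ and the variance at the optimum. We have not determined the best constant for methods that switch at a positive rate in loops with memory.

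## Appendix - Proofs

### A. Proof of Lemma 2

Fix $a$. At a binding level $q$, every minimizer of (2) has $H=q$. Otherwise it would be a local, hence global, minimizer of $a^\top\gamma$ on $\Gamma$. It follows that $v$ is strictly increasing on the binding levels, so (R2) fails at only finitely many of them. By monotonicity, (R1) holds at almost every level.

(i) Fix $p$ and write $\psi(a)$ for the optimal value as a function of the weights. This function is concave and Lipschitz. By Alexandrov's theorem [18], it has a second-order expansion at almost every $a$. At such a point, for some $C$,
$$2\psi(a)-\psi(a+b)-\psi(a-b)\le C\|b\|^2\qquad\text{for all }b\in\mathbb R^d,\tag{10}$$
where the Lipschitz bound covers large $b$.

Let $\gamma^*\in S$ and let $\gamma$ be feasible. Insert $\psi(a+b)\le(a+b)^\top\gamma^*$ and $\psi(a-b)\le(a-b)^\top\gamma$ into (10), with $b=(\gamma-\gamma^*)/(2C)$. This gives
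$$a^\top\gamma-v^*\ge\|\gamma-\gamma^*\|^2/(4C),$$
which is (R3) with $k=2$ and implies uniqueness. The optimal value is jointly lower semicontinuous in $(a,p)$, and (R1) and (10) can be tested with rational increments. The exceptional sets are thus Borel, and Fubini's theorem applies.

(ii) On its domain in $[0,1]$, the function $v$ is globally subanalytic. Such a function is differentiable outside a finite set [19]. The Łojasiewicz inequality [20, Theorem 6.4] states that continuous subanalytic functions $F_1,F_2$ on a compact subanalytic set, with $F_1^{-1}(0)\subseteq F_2^{-1}(0)$, satisfy $|F_1|\ge c|F_2|^k$ for some $c>0$ and $k\ge1$. Apply it on $\{H\ge p\}$ with $F_1=a^\top\gamma-v^*$ and $F_2=D$. ∎

### B. Proofs of Lemmas 3 and 4

Since $P_\gamma V\le\mu V+K$ for every $\gamma$, any adaptive choice of parameters satisfies
$$\mathbb EV(x_t)\le V(x_0)+\frac K{1-\mu},\qquad\text{and also}\qquad\pi_\gamma V\le\frac K{1-\mu}.\tag{11}$$
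Fix $\gamma$ and drop it from the notation. By Jensen's inequality, Assumption 1 also holds for $V^s$, $s\in\{1/4,1/2\}$. Hence, if $|F|\le V^s$ with $s\in\{1/4,1/2,1\}$, the *Poisson solution* $\hat F=\sum_{t\ge0}(P^tF-\pi F)$ satisfies $|\hat F|\le CV^s$ and $\hat F-P\hat F=F-\pi F$. Therefore
$$\sum_{t<M}(F(x_t)-\pi F)=\hat F(x_0)-\hat F(x_M)+\sum_{t<M}\big(\hat F(x_{t+1})-P\hat F(x_t)\big).\tag{12}$$
The last sum is a martingale. By (11), if $|F|\le V^{1/2}$, the left side has second moment at most $CMV(x_0)$.

Let $g=g_\gamma$ be the Poisson solution for $y$. Then $|g|\le CV^{1/4}$. The function $F_0=Pg^2-(Pg)^2$ satisfies $0\le F_0\le CV^{1/2}$. With $\tilde y=y-H$, we have $\pi F_0=\pi(\tilde y(2g-\tilde y))=\sigma^2$. In particular, $\sigma$ is uniformly bounded.

*Proof of Lemma 3.* Put $W=1+\theta g+C_2\theta^2V$ for $|\theta|\le1$. Since $|g|\le C\sqrt V$, a large $C_2$ gives $1/2\le W\le CV$. Using $Pg=g-\tilde y$ and expanding the exponential,
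$$\exp(\theta\tilde y)PW\le1+\theta g+\theta^2\big(C_1+C_2\mu\exp|\theta|\big)V+3C_2K\theta^2,$$
where $C_1$ does not depend on $C_2$. Restrict $\theta$ so that $\mu\exp|\theta|\le(1+\mu)/2$, and take $C_2\ge2C_1/(1-\mu)$. The right side is then at most $(1+6C_2K\theta^2)W$. Iteration gives
$$\mathbb E\exp\Big(\theta\sum_{t<M}\tilde y(x_t)\Big)\le CV(x)\exp(CM\theta^2).$$
For $s\le1$, apply Markov's inequality with $\theta=\pm cs$. For $s>1$ the claim is trivial. ∎

*Proof of Lemma 4.* We use the following bound [21, Theorem 1]. For martingale differences $X_t$ with conditional variances $s_t^2$,
$$\sup_\omega\Big|\Pr\Big(\sum X_t\le\omega\Big)-\Phi(\omega)\Big|\le C\Big(\sum\mathbb EX_t^4+\mathbb E\Big|\sum s_t^2-1\Big|^2\Big)^{1/5}.$$
Let $Z$ be the martingale in (12) for $F=y$, divided by $\sqrt M$.

If $\sigma\ge M^{-1/8}$, apply the bound to $Z/\sigma$. By (11) and the second-moment estimate for $F_0$, both terms in the bracket are at most $CV(x)/(M\sigma^4)$. The resulting distance is at most $CV(x)M^{-1/10}$.

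If $\sigma<M^{-1/8}$, the same estimate gives $\mathbb EZ^2\le CV(x)M^{-1/4}$. Then both $Z$ and a $\mathcal N(0,\sigma^2)$ variable exceed $M^{-1/12}$ in modulus with probability at most $CV(x)M^{-1/12}$.

In either case, $Z$ is within Lévy distance $CV(x)M^{-1/12}$ of $\mathcal N(0,\sigma^2)$. The boundary term in (12), divided by $\sqrt M$, has expected modulus at most $CV(x)M^{-1/2}$.

For the variance estimate, fix $0\le i\le\ell$ and put $Y_t=y_ty_{t+i}-\mathbb E_\pi y_0y_i$. Lemma 1 and (11) give $|\mathbb EY_tY_{t'}|\le CV(x)\varphi^{t'-t-i}$ for $t'\ge t+i$. Each average in (3) thus has mean squared error at most $CV(x)\ell/M$. Summing over lags and bounding the omitted covariances,
$$\mathbb E|\hat\sigma^2-\sigma^2|\le CV(x)\big(\ell^{3/2}M^{-1/2}+\varphi^\ell\big)\le CV(x)M^{-1/4}.$$
Since $|\hat\sigma-\sigma|^2\le|\hat\sigma^2-\sigma^2|$, we get $\Pr(|\hat\sigma-\sigma|>M^{-1/12})\le CV(x)M^{-1/12}$. Combining the three estimates proves the lemma. ∎

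### C. Proof of Theorem 1

Probes start at deterministic times. Apply Lemma 3 conditionally on the past, then use (11) and a union bound. With the stated probability, all Stage 1 means are within $1/(2\Lambda)$ of the true values. Every accepted point then has $H\ge p+1/(2\Lambda)$, and every probed point with $H\ge p+2/\Lambda$ is accepted.

Fix $q\in(p,\max H)$ and a minimizer at level $q$. By continuity, the probed point nearest to it is accepted for all large $T$. Hence $a^\top\gamma_0\le v(q)+o(1)$, and we let $q\downarrow p$. The last claim holds because a monotone function has countably many discontinuities. ∎

### D. Proof of Theorem 2

Throughout, $T$ is large. Let $E$ be the event that every probe has error at most $\Lambda^{3/4}/\sqrt T$. As above,
$$\Pr(E^c)\le C\sqrt\Lambda\exp(-c\sqrt\Lambda)\to0,$$
and the conclusions of Theorem 1 hold on $E$. We first bound the error of the local models.

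**Lemma 5.** *There is $L=\exp(O(m\log m))$ such that, on $E$, for all $j\le J$ and all $\gamma\in\Gamma$ with $\|\gamma-\gamma_j\|\le b_j$,*
$$|Q_j(\gamma)-H(\gamma)|+b_j\|\nabla Q_j(\gamma)-\nabla H(\gamma)\|\le\varepsilon_j:=\max\{\varepsilon,Lb_j^r\}.$$

*Proof.* The map $\gamma\mapsto\gamma_j+(\gamma-\gamma_j)/b_j$ sends the nodes to $\Xi$ and the ball into a fixed bounded set. Each Lagrange polynomial of $\Xi$ is a product of $m$ factors $(m\alpha-l)/(l+1)$, where $\alpha$ is a barycentric coordinate and $0\le l<m$. On the bounded set, the moduli of these polynomials and of their gradients therefore sum to at most $(Cm)^{m+d+1}$.

Let $\Pi$ be the Taylor polynomial of $H$ at $\gamma_j$ of degree $\lceil r\rceil-1\le m$. At the nodes and at the points $\gamma$ in question, $|H-\Pi|+b_j\|\nabla H-\nabla\Pi\|\le Cb_j^r$. So $Q_j-\Pi$ interpolates values of modulus at most $Cb_j^r+\Lambda^{3/4}/\sqrt T$. The claim follows because $(Cm)^{m+d+1}=o(\Lambda^{1/4})$. ∎

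Note that $\varepsilon_j=o(b_j)$ uniformly in $j\le J$, and that $\varepsilon_j=\varepsilon$ whenever $b_j\le T^{-1/(2r)}$. In particular, $\varepsilon_J=\varepsilon$.

For a regular design, define the gap
$$G(\gamma)=a^\top\gamma-v^*-\lambda(H(\gamma)-p).$$

**Lemma 6.** *Let the design be $k$-regular. Then $\lambda>0$, $H=p$ on $S$, and there are $c,C>0$ with the following properties.*

*(a) For each $\zeta\in\Gamma$ with $D(\zeta)\le c$, there is a unit vector $e$ such that, for all $|\tau|\le c$,*
$$\zeta+\tau e\in\Gamma,\qquad e^\top\nabla H(\zeta+\tau e)\ge c,\qquad |G(\zeta+\tau e)-G(\zeta)|\le C|\tau|(D(\zeta)+|\tau|).$$

*(b) Let $s>0$ be small and let $\gamma\in\Gamma$ satisfy $H(\gamma)\ge p-s$. Then $a^\top\gamma\ge v^*-Cs$. If also $a^\top\gamma\le v^*+s$, then $D(\gamma)\le Cs^{1/k}$ and $|H(\gamma)-p|\le Cs$.*

*Proof.* By (R2) the design is binding, so $H=p$ on $S$. Suppose $\gamma^*\in S$ and $\gamma^*+\tau e\in\Gamma$ for small $\tau$ of both signs. Then $v(H(\gamma^*+\tau e))\le v^*+\tau a^\top e$, with equality at $\tau=0$. Differentiation gives
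$$a^\top e=\lambda\,e^\top\nabla H(\gamma^*).\tag{13}$$
By (R2), $a^\top\gamma$ is not constant on the face of $\Gamma$ that contains $\gamma^*$ in its relative interior. Choose a unit vector $e$ parallel to this face with $a^\top e>0$. As $\lambda\ge0$, (13) shows that both $\lambda$ and $e^\top\nabla H(\gamma^*)$ are positive.

Moving along $e$ does not affect the inequalities of $\Gamma$ that are active at $\gamma^*$, and the others are slack nearby. So there is $\varrho>0$ such that the first two claims of (a) hold for all $\zeta\in\Gamma$ within $2\varrho$ of $\gamma^*$ and all $|\tau|\le\varrho$. Consequently, (13) holds with the same $e$ at every point of $S$ within $2\varrho$ of $\gamma^*$.

Cover $S$ by finitely many of the open balls of radius $\varrho$ around such points. Given $\zeta$ with small $D(\zeta)$, take its nearest point $\zeta^*\in S$ and the vector $e$ of a ball containing $\zeta^*$. Then
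$$e^\top\nabla G(\zeta+\tau e)=\lambda e^\top\big(\nabla H(\zeta^*)-\nabla H(\zeta+\tau e)\big).$$
Since $\nabla H$ is Lipschitz, this proves (a).

For (b), (R1) gives $a^\top\gamma\ge v(p-s)\ge v^*-2\lambda s$. Now suppose $a^\top\gamma\le v^*+s$. By compactness, $D(\gamma)\le c$ when $s$ is small. By (a), the point $\gamma+(s/c)e$ is feasible, and its objective is at most $v^*+Cs$. Then (R3) gives $D(\gamma)\le Cs^{1/k}$. Finally, $v(p+2s/\lambda)>v^*+s$ for small $s$, so $H(\gamma)<p+2s/\lambda$. ∎

The next lemma is the central step.

**Lemma 7.** *Let the design be $k$-regular with $k<r$. There is $\kappa>0$ such that, on $E$,*
$$D(\hat\gamma)\le C(\Lambda\varepsilon)^{1/k},\qquad |H(\hat\gamma)-p|\le C\Lambda\varepsilon,\qquad G(\hat\gamma)\le(J+1)T^{-1/2-\kappa}.$$

*Proof.* Fix $0<\kappa<\min\{1/4,\ 1/(2k)-1/(2r)\}$. Let $j^*$ be the first index with $b_j\le T^{-1/(2r)}$. Then $1\le j^*\le J$, and $\varepsilon_j=\varepsilon$ for $j\ge j^*$. Uniformly in $j\le j^*$,
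$$\frac{\varepsilon_j+\Lambda\varepsilon}{b_j^k}\le Lb_0^{r-k}+C\Lambda^2T^{-(1-k/r)/2}\to0.\tag{14}$$

*Step 1: two comparison inequalities.* Let $\zeta\in\Gamma$ satisfy $D(\zeta)\le c$, $\|\zeta-\gamma_j\|\le3b_j/4$ and $|H(\zeta)-p|\le s$, where $s=o(b_j)$. Lemmas 5 and 6(a) and the intermediate value theorem give a point
$$\zeta'=\zeta+\tau e,\qquad |\tau|\le(s+\varepsilon_j)/c,\qquad Q_j(\zeta')=p.$$
It is feasible for (4). Hence $H(\gamma_{j+1})\ge p-\varepsilon_j$, and
$$a^\top\gamma_{j+1}-a^\top\zeta'\le\eta_j\big(\|\zeta'-\gamma_j\|-\|\gamma_{j+1}-\gamma_j\|\big).\tag{15}$$
Now let $j\ge j^*$. We have $Q_j(\gamma_{j+1})\ge Q_j(\zeta')$. Integrating the gradient bound of Lemma 5 along the segment between these points gives
$$\lambda\big(H(\zeta')-H(\gamma_{j+1})\big)\le\frac{\lambda\varepsilon}{b_j}\|\zeta'-\gamma_{j+1}\|\le\eta_j\|\zeta'-\gamma_{j+1}\|.$$
Add this to (15) and use the triangle inequality in each of the two possible ways:
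$$G(\gamma_{j+1})\le G(\zeta')+2\eta_j\min\{\|\zeta'-\gamma_j\|,\ \|\zeta'-\gamma_{j+1}\|\}.\tag{16}$$

*Step 2: radii down to $b_{j^*}$.* We show by induction that $D(\gamma_j)\le b_j/2$ for $j\le j^*$.

For the base case, move a point of $S$ along its vector $e$ by a large constant multiple of $\Lambda^{-1/(2d)}$. The nearest Stage 1 point then has $H\ge p+2/\Lambda$ and is accepted. Thus $a^\top\gamma_0\le v^*+C\Lambda^{-1/(2d)}$. As $\gamma_0$ is feasible, (R3) gives $D(\gamma_0)\le C\Lambda^{-1/(2dk)}=o(b_0)$.

Given the claim at $j\le j^*$, apply Step 1 with $s=0$ to the point $\zeta\in S$ nearest to $\gamma_j$. Since $\eta_jb_j=\Lambda\varepsilon$,
$$H(\gamma_{j+1})\ge p-\varepsilon_j,\qquad a^\top\gamma_{j+1}\le v^*+C\varepsilon_j+\Lambda\varepsilon.\tag{17}$$
Lemma 6(b) and (14) give
$$D(\gamma_{j+1})\le C(\varepsilon_j+\Lambda\varepsilon)^{1/k}=o(b_j).\tag{18}$$
The constants do not depend on $j$, so the induction closes.

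*Step 3: the radius $b_{j^*}$.* Let $j=j^*$ and keep the point $\zeta'$ of Step 2. We have $a^\top\zeta'\le v^*+C\varepsilon$ and, by Lemma 6(b), $a^\top\gamma_{j+1}\ge v^*-C\varepsilon$. So (15) gives
$$\|\gamma_{j+1}-\gamma_j\|\le\|\zeta'-\gamma_j\|+C\varepsilon/\eta_j\le b_j/2+o(b_j).$$
By (18), the point of $S$ nearest to $\gamma_{j+1}$ lies within $3b_j/4$ of $\gamma_j$. Apply Step 1 to this point. Since $G=0$ on $S$, the new $\zeta'$ satisfies $G(\zeta')\le C\varepsilon^2$ and $\|\zeta'-\gamma_{j+1}\|\le C(\Lambda\varepsilon)^{1/k}$. By (16),
$$G(\gamma_{j^*+1})\le C\varepsilon^2+C(\Lambda\varepsilon)^{1+1/k}T^{1/(2r)}\le T^{-1/2-\kappa}.$$

*Step 4: smaller radii.* We show that, for $j^*<j\le J+1$,
$$H(\gamma_j)\ge p-\varepsilon,\qquad a^\top\gamma_j\le v^*+2\Lambda\varepsilon,\qquad G(\gamma_j)\le(j-j^*)T^{-1/2-\kappa}.\tag{19}$$
For $j=j^*+1$, this follows from (17) and Step 3. Whenever (19) holds, Lemma 6(b) gives
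$$D(\gamma_j)\le C(\Lambda\varepsilon)^{1/k},\qquad|H(\gamma_j)-p|\le C\Lambda\varepsilon.\tag{20}$$
If $j\le J$, apply Step 1 with $\zeta=\gamma_j$, so that $|\tau|\le C\Lambda\varepsilon$. This gives the first inequality of (19) at $j+1$. By Lemma 6(a),
$$G(\zeta')\le G(\gamma_j)+C(\Lambda\varepsilon)^{1+1/k},$$
and $\eta_j|\tau|\le T^{-3/4+o(1)}$. Both error terms are $o(T^{-1/2-\kappa})$, so (16) gives the third inequality. Finally, by (15),
$$a^\top\gamma_{j+1}\le v^*+G(\zeta')+\lambda(H(\zeta')-p)+\eta_j|\tau|\le v^*+(\lambda+1)\varepsilon,$$
which gives the second. The lemma follows from (19) and (20) at $j=J+1$. ∎

*Proof of Theorem 2.* Let $\gamma'\in\{\hat\gamma,\gamma_0\}$ be the parameter held during the last $M$ steps. With $\bar y$ and $\hat\sigma$ computed from those steps, put
$$W_T=\sqrt M\,(H(\gamma')-\bar y)+z\hat\sigma,\qquad \Delta=\frac{W_T+1/m}{\sqrt M}.$$
Condition on the history before these steps. By Lemma 4, (11) and Markov's inequality, the following holds with probability tending to one:
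$$\text{the conditional law of }W_T\text{ is within Lévy distance }\tfrac1{4m}\text{ of }\mathcal N\big(z\sigma(\gamma'),\sigma^2(\gamma')\big).\tag{21}$$
If $\gamma'=\hat\gamma$, the second constraint in (5) reads
$$H(\hat\gamma)+\nabla Q_J(\hat\gamma)^\top(\gamma-\hat\gamma)\ge p+\Delta.\tag{22}$$
On $E$, for $\gamma\in\Gamma$ with $\|\gamma-\hat\gamma\|\le\Lambda^2\varepsilon$, Lemma 5 shows that the left side of (22) differs from $H(\gamma)$ by at most
$$\Lambda^2\varepsilon^2/b_J+C\Lambda^4\varepsilon^2\le T^{-2/3}.\tag{23}$$
Hence a minimizer $\tilde\gamma$ under (5) satisfies $H(\tilde\gamma)\ge p+\Delta-T^{-2/3}$.

(i) The inequality $a^\top\gamma^{\rm out}\le a^\top\gamma_0$ holds by construction. On $E$, the parameter $\gamma_0$ is feasible. An infeasible output therefore requires $\Delta<T^{-2/3}$, and so $W_T<-1/(2m)$. The normal law in (21) gives mass at most $\Phi(-z)=\rho$ to $(-\infty,0)$. This proves (6). All estimates used, including the acceptance of some point in Stage 1, depend on the loop only through the quantities listed in the theorem.

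On $E$ we also have $H(\gamma')\ge p-2/\Lambda$. Lemma 3 and $M/T\to1$ give the bound on the fraction of violations.

(ii) By (21), $\Delta=O_P(T^{-1/2})$. We may thus work on $E\cap\{|\Delta|\le\varepsilon\}$. By Lemma 7, the test in Stage 3 is passed, so $\gamma'=\hat\gamma$.

Take the vector $e$ of Lemma 6(a) at $\hat\gamma$. Since $e^\top\nabla Q_J(\hat\gamma)\ge c/2$, some point $\hat\gamma+\tau e$ with $|\tau|\le C\Lambda\varepsilon$ satisfies (22) with equality. This point lies in $\Gamma$ and satisfies (5). Its gap is at most $o(T^{-1/2})$ by Lemmas 6(a) and 7, and its value of $H$ is at most $p+\Delta+T^{-2/3}$ by (23). Thus $\tilde\gamma$ exists, and
$$a^\top\tilde\gamma-v^*\le\lambda\Delta+o(T^{-1/2}).$$
Conversely, $H(\tilde\gamma)\to p$, so (R1) gives
$$a^\top\tilde\gamma-v^*\ge v(H(\tilde\gamma))-v^*=(\lambda+o(1))(H(\tilde\gamma)-p).$$
Together with $H(\tilde\gamma)-p\ge\Delta-T^{-2/3}$, these bounds yield
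$$H(\tilde\gamma)-p=\Delta+o_P(T^{-1/2}),\qquad a^\top\tilde\gamma-v^*=\lambda\Delta+o_P(T^{-1/2}).$$
Moreover, $a^\top\gamma_0\ge v(p+1/(2\Lambda))\ge v^*+\lambda/(4\Lambda)$, so $\gamma^{\rm out}=\tilde\gamma$. This proves (7). Since $D(\hat\gamma)\to0$ on $E$, (21) proves (8). ∎

### E. Proof of Theorem 3

Fix $\omega\ge0$, $\theta>\sigma_*\omega$ and $\iota>0$. Let $A_T$ be the event in (9).

*Step 1: a perturbed loop.* Let $g_\gamma^R$ be $g_\gamma$ truncated to $[-R,R]$. Put
$$\xi_\gamma(x,x')=g^R_\gamma(x')-P_\gamma g^R_\gamma(x),$$
$$I(\gamma)=\mathbb E_{\pi_\gamma}\xi_\gamma(x_0,x_1)^2,\qquad\alpha(\gamma)=\mathbb E_{\pi_\gamma}[\xi_\gamma(x_0,x_1)g_\gamma(x_1)].$$
Since $\pi_\gamma g_\gamma^4\le C$, we have $\pi_\gamma(g_\gamma-g_\gamma^R)^2\le C/R^2$. So $I$ and $\alpha$ both tend to $\sigma^2$ uniformly as $R\to\infty$. Fix $R$ and a neighborhood $U$ of $S$ in $\Gamma$ on which
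$$\alpha\ge\sigma_*^2/2,\qquad I/\alpha^2\le(1+\iota)/\sigma_*^2 .$$

For small $|\tau|$, the kernels $P^\tau_\gamma(x,dx')=(1+\tau\xi_\gamma(x,x'))P_\gamma(x,dx')$ satisfy Assumption 1 with common constants. Let $|F|\le V$, and let $\hat F$ be its Poisson solution under $P^{\tau'}_\gamma$. Stationarity gives
$$\pi^\tau_\gamma F-\pi^{\tau'}_\gamma F=\pi_\gamma^\tau(P_\gamma^\tau-P_\gamma^{\tau'})\hat F=O(|\tau-\tau'|).\tag{24}$$
Take $F=y$ and $\tau'=0$. Then $\pi^\tau_\gamma y-H(\gamma)=\tau\pi^\tau_\gamma F_1$, where $F_1(x)=\int\xi_\gamma(x,x')g_\gamma(x')P_\gamma(x,dx')$. Applying (24) to $F_1$ yields
$$\pi^\tau_\gamma y=H(\gamma)+\tau\alpha(\gamma)+O(\tau^2),$$
uniformly in $\gamma$.

Choose a smooth function $\chi:\mathbb R^d\to[0,1]$ that equals 1 near $S$ and vanishes on $\Gamma\setminus U$. Let $\tau_T(\gamma)$ be the largest $\tau\le0$ with $\pi_\gamma^\tau y=H(\gamma)-\theta\chi(\gamma)/\sqrt T$. By continuity in $\tau$, it exists for large $T$ and is measurable. It vanishes outside $U$, and on $U$
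$$\tau_T(\gamma)=-\frac{\theta\chi(\gamma)}{\alpha(\gamma)\sqrt T}+O(1/T).$$
The loops $P_\gamma^{(T)}=P_\gamma^{\tau_T(\gamma)}$ have $H^{(T)}=H-\theta\chi/\sqrt T$ and are admissible in Definition 2.

Suppose $H^{(T)}(\gamma)\ge p$. If $\chi(\gamma)<1$, then (R3) gives $a^\top\gamma\ge v^*+c$. Otherwise,
$$a^\top\gamma\ge v(p+\theta/\sqrt T)=v^*+(\lambda\theta+o(1))/\sqrt T.$$
So, for large $T$, the event $A_T$ implies that the output is infeasible for the perturbed loop. Local reliability gives
$$\limsup_{T\to\infty}{\Pr}^{(T)}(A_T)\le\rho.\tag{25}$$

*Step 2: the information in the trajectory.* The likelihood ratio of the two experiments is $\prod_{t<T}(1+X_t)$, where $X_t=\tau_T(\gamma(t))\,\xi_{\gamma(t)}(x_t,x_{t+1})$. Under the unperturbed loop, these are martingale differences bounded by $C\theta/\sqrt T$. Their conditional variances sum to
$$\Sigma_T=\frac1T\sum_{t<T}F_{\gamma(t)}(x_t),\qquad F_\gamma(x)=T\tau_T(\gamma)^2\int\xi_\gamma(x,x')^2P_\gamma(x,dx').$$
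The functions $F_\gamma$ are uniformly bounded, and $\pi_\gamma F_\gamma\le(1+\iota)\theta^2/\sigma_*^2+o(1)$ uniformly in $\gamma$.

Apply (12) on each interval between parameter changes. The martingale terms combine into one martingale of size $O_P(\sqrt T)$. If there are $N$ changes, the Cauchy–Schwarz inequality bounds the boundary terms by
$$C\Big((N+2)\sum_{t\le T}V(x_t)\Big)^{1/2}.$$
This is $o_P(T)$, by (11) and $\mathbb EN=o(T)$. Hence, with $\varsigma^2=(1+2\iota)\theta^2/\sigma_*^2$,
$$\Pr(\Sigma_T\le\varsigma^2)\to1.\tag{26}$$

*Step 3: testing.* After the method has stopped, append $T$ further differences $X_t=\pm((\varsigma^2-\Sigma_T)_+/T)^{1/2}$ with independent fair signs. Let $Z_T=\prod_{t<2T}(1+X_t)$. Then $\mathbb E[Z_T\mathbb I_{A_T}]={\Pr}^{(T)}(A_T)$.

The differences are uniformly $O(T^{-1/2})$, and their conditional variances sum to $\varsigma^2+o_P(1)$. The martingale central limit theorem [22, Corollary 3.1] gives $\sum X_t\Rightarrow\mathcal N(0,\varsigma^2)$. Also $\sum X_t^2\to\varsigma^2$ in probability. Expanding the logarithm shows that $\log Z_T\Rightarrow\mathcal N(-\varsigma^2/2,\varsigma^2)$.

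For every $\psi>0$,
$$\Pr(A_T)\le\psi\,\mathbb E[Z_T\mathbb I_{A_T}]+\mathbb E(1-\psi Z_T)_+ .$$
Take $\psi=\exp(\varsigma z-\varsigma^2/2)$. The last expectation then converges to $\Phi(\varsigma-z)-\psi\rho$. With (25), we obtain $\limsup\Pr(A_T)\le\Phi(\varsigma-z)$. Letting $\iota\downarrow0$ and $\theta\downarrow\sigma_*\omega$ proves (9).

If $P_\gamma(x,\cdot)$ does not depend on $x$, then neither does $F_\gamma$, and (26) holds for every method. For a general loop and an unrestricted method, fix $\iota=1$. The bound $|X_t|\le C\theta/\sqrt T$ gives $\Sigma_T\le\theta^2/\sigma_0^2$ for large $T$, where $\sigma_0=1/C$ depends on neither $\theta$ nor the method. Repeating the argument with $\theta>\sigma_0\omega$ and $\varsigma=\theta/\sigma_0$ proves the last claim. ∎
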